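\documentclass[11pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}

\begin{document}

\title{Phase Retrieval and Perps in $\ell_2(\RR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Botelho-Andrade, Casazza, Cheng, Haas and Tran proved that a family of
vectors in real $\ell_2$ can do phase retrieval while the hyperplanes
orthogonal to them do not. We
\begin{enumerate}
\item prove this in a few lines from the definitions, using one explicit
formula;
\item show that the same formula, truncated, works in $\RR^n$ for $n\ge 3$;
\item give short direct proofs of two other results from their paper.
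\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval by frames goes back to \cite{BCE}, and was taken up in
infinite dimensions in \cite{CCD}. The paper \cite{BCCHT} examines which
facts about phase retrieval in $\RR^n$ survive in real $\ell_2$. It does
not label any result as its main theorem. We take this to be its most
involved construction, \cite[Theorem 2.7]{BCCHT}: \emph{phase retrieval in
$\ell_2$ need not pass from a family of vectors to their perps.}

Section 2 contains a short proof of this theorem, in a stronger form.
Sections 3 and 4 are supplements and are not needed for it.

Two definitions suffice. Below, $\HH$ is a real Hilbert space and all
projections are orthogonal.

\begin{definition}
Vectors $\{x_i\}_{i\in I}$ in $\HH$ do {\bf phase retrieval} if the numbers
$|\langle x,x_i\rangle|$ determine each $x\in\HH$ up to sign. Projections
$\{P_i\}_{i\in I}$ do {\bf phase retrieval} if the numbers $\|P_ix\|$
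determine each $x\in\HH$ up to sign, and {\bf norm retrieval} if these
numbers determine $\|x\|$.
\end{definition}

\begin{definition}
The {\bf perp} of a vector $x\neq 0$ is the hyperplane $x^\perp$. We
identify it with the projection $Q_x$ onto it, which satisfies
\[
\|Q_xu\|^2=\|u\|^2-\frac{\langle u,x\rangle^2}{\|x\|^2},
\mbox{ for all } u\in\HH .
\]
\end{definition}

We write $e_1,e_2,\ldots$ for the standard unit vectors and $x(i)$ for
$\langle x,e_i\rangle$.

\section{Vectors Which Do Phase Retrieval While Their Perps Fail}

That phase retrieval can be lost on passing to orthogonal complements was
shown for subspaces of $\RR^3$ in \cite{CCPW}, and for vectors in $\RR^n$
in \cite{Hyp}. The later treatments known to us, such as \cite{ACRHD,TH},
concern $\RR^n$. For $\ell_2$ we know only the proof in \cite{BCCHT}. It
shows that a certain polynomial curve in each $\RR^n$ escapes every finite
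union of hyperplanes, selects $2n-1$ full spark vectors from each curve,
and assembles these sets in $\ell_2$. The perps are then handled by an
infinite dimensional version of Edidin's theorem \cite{E}. The proof below
needs none of these steps.

\begin{theorem}\label{main}
For $t=\frac12,\frac13,\frac14,\ldots$ let
\[
x_t=\left(\frac{1}{1-t^2},\,1,\,t,\,t^2,\,t^3,\ldots\right)\in\ell_2 .
\]
These vectors do phase retrieval in $\ell_2$, and so does every infinite
subfamily. Their perps fail phase retrieval, and even norm retrieval.
\end{theorem}

\begin{proof}
Suppose $|\langle x,x_t\rangle|=|\langle y,x_t\rangle|$ for infinitely many
of these $t$. Then one of $x-y$ and $x+y$, call it $w=(a,b_0,b_1,\ldots)$,
is orthogonal to infinitely many $x_t$. So the power series
\[
\langle w,x_t\rangle=(b_0+a)+b_1t+(b_2+a)t^2+b_3t^3+\cdots,
\]
whose coefficients are bounded, vanishes along a sequence $t\to0^+$. All
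its coefficients are therefore zero: otherwise divide by the lowest power
of $t$ that occurs and let $t\to 0$ along the sequence. Thus
$w=(a,-a,0,-a,0,\ldots)$. Since $w\in\ell_2$, we get $w=0$, and $x=\pm y$.

For the perps, put $s=1/(1-t^2)=1+t^2+t^4+\cdots$, so that
$\|x_t\|^2=s^2+s$. For every $t$,
\begin{equation}\label{perps}
\|Q_{x_t}(2e_1+e_2)\|^2=5-\frac{(2s+1)^2}{s^2+s}
=1-\frac{1}{s^2+s}=\|Q_{x_t}e_2\|^2 ,
\end{equation}
although $2e_1+e_2$ and $e_2$ have different norms.
\end{proof}

\begin{remark}
Two known ideas lie behind the formula. Vectors in which one coordinate is
the sum of the squares of the others are used in \cite[Example 3.8]{Hyp}
and in \cite{BCCHT}. The power series argument is Klee's \cite{K}, who used
geometric sequences to produce families in which every infinite subfamily
has dense span. Such families are called full spark in \cite{BCCHT}, where
a similar argument with exponentials appears (Theorem 2.12) and where it is
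noted that they do phase retrieval; see also \cite[Lemma 2.5]{LS}. Our
contribution is to combine the two ideas. Prefixing to $(1,t,t^2,\ldots)$
its squared norm gives \eqref{perps} and leaves Klee's argument intact.
\end{remark}

The family in Theorem \ref{main} is not a frame, and \cite{BCCHT} does not
ask for one. In fact no frame could serve. Recall that $\{x_i\}$ is a
{\bf frame} if
$A\|x\|^2\le\sum_i\langle x,x_i\rangle^2\le B\|x\|^2$ for all $x$ and some
$0<A\le B<\infty$, and is {\bf Bessel} if the upper bound holds.

\begin{proposition}
If a frame $\{x_i\}_{i=1}^\infty$ of non-zero vectors does phase retrieval
in $\ell_2$, then so do its perps.
\end{proposition}

\begin{proof}
Suppose $\|Q_{x_i}x\|=\|Q_{x_i}y\|$ for all $i$, that is,
\[
(\|x\|^2-\|y\|^2)\,\|x_i\|^2=\langle x,x_i\rangle^2-\langle y,x_i\rangle^2 .
\]
The right side is summable in $i$, whereas
$\sum_i\|x_i\|^2=\sum_j\sum_i\langle e_j,x_i\rangle^2=\infty$ by the lower
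frame bound. Hence $\|x\|=\|y\|$. The right side then vanishes for all $i$,
so $x=\pm y$.
\end{proof}

\section{A Version Which Holds in Finite Dimensions}

The existence of $2n-1$ vectors in $\RR^n$ with the properties below was
proved in \cite[Example 3.8]{Hyp}. By \cite{BCE}, fewer vectors cannot do
phase retrieval. Truncating our formula gives an explicit example with
integer entries.

\begin{theorem}\label{finite}
Let $n\ge3$ and $s(t)=\sum_{k=0}^{n-2}t^{2k}$. The vectors
\[
x_t=(s(t),1,t,\ldots,t^{n-2}),\qquad t=1,2,\ldots,2n-1,
\]
do phase retrieval in $\RR^n$, and their perps fail norm retrieval.
\end{theorem}

\begin{proof}
Again $\|x_t\|^2=s^2+s$, so \eqref{perps} holds. Suppose
$|\langle x,x_t\rangle|=|\langle y,x_t\rangle|$ for all $2n-1$ values of
$t$. Then one of $x\pm y$, say $w=(a,b_0,\ldots,b_{n-2})$, is orthogonal to
$n$ of the vectors. So $p(t)=as(t)+\sum_{k=0}^{n-2}b_kt^k$ has $n$ distinct
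positive zeros, and by Rolle's theorem $p^{(n-1)}=as^{(n-1)}$ has a
positive zero. But $s$ has non-negative coefficients and degree
$2n-4\ge n-1$, so $s^{(n-1)}>0$ on $(0,\infty)$. Hence $a=0$. Now $p$ has
degree at most $n-2$ and has $n$ zeros, so $w=0$.
\end{proof}

\begin{remark}
The vectors constructed in \cite{BCCHT} happen to be finitely supported.
To get this feature as well, follow that paper in padding the vectors of
Theorem \ref{finite} with zeros and taking the union over $n$. Identity
\eqref{perps} is unchanged. If $x,y\in\ell_2$ have the same measurements,
their truncations to $\RR^n$ agree up to sign for each $n\ge3$. One sign
occurs for infinitely many $n$, so $x=\pm y$.
\end{remark}

\section{Other Results Which Have Direct Proofs}

Two other long arguments about $\ell_2$ in \cite{BCCHT} can also be
replaced by direct ones. The first is \cite[Example 2.9]{BCCHT}, proved
there by a case analysis of the complement property. We use instead the
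standard device of passing from $x$ to the matrix $(x(i)x(j))_{i,j}$.

\begin{example}
The vectors $\{e_i+e_j\}_{i<j}$ do phase retrieval in $\ell_2$, and no
proper subfamily does.
\end{example}

\begin{proof}
Let $x,y$ have the same measurements and put $m_{ij}=x(i)x(j)-y(i)y(j)$.
Then $m_{ii}+2m_{ij}+m_{jj}=0$ for $i<j$. Letting $j\to\infty$ gives
$m_{ii}=0$ for all $i$, and hence $m_{ij}=0$ for all $i,j$. So $x=\pm y$.
If $e_k+e_l$ is removed, each remaining vector has at most one of $k,l$ in
its support, and so cannot distinguish $e_k+e_l$ from $e_k-e_l$.
\end{proof}

The second is the lifting theorem \cite[Theorem 4.8]{BCCHT}, proved there
with Baire's theorem and Edidin's theorem. We keep their lifting and
shorten the verification. For the lifted family to be a frame, $\{y_i\}$
must be Bessel. This hypothesis is not stated in \cite{BCCHT}.

\begin{theorem}
Let $\{x_i\}_{i=1}^\infty$ do phase retrieval in $\ell_2$, and let
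$\{y_i\}_{i=1}^\infty$ be linearly dependent with dense span in $\ell_2$.
There are scalars $c_i$ such that the vectors $(0,x_i)$ and $(c_i,y_i)$
together do phase retrieval in $\RR\oplus\ell_2$. They form a frame if
$\{x_i\}$ is a frame and $\{y_i\}$ is Bessel.
\end{theorem}

\begin{proof}
Fix a non-trivial finite relation $\sum\alpha_iy_i=0$. Take $c_i=2^{-i}$,
doubling one term if necessary so that $\sum\alpha_ic_i\ne0$. Suppose
$(a,x)$ and $(b,y)$ have the same measurements. The vectors $(0,x_i)$ give
$y=\pm x$, so after changing the sign of $(b,y)$ if necessary, $y=x$. If
$a=b$ we are done. Otherwise
$|ac_i+\langle x,y_i\rangle|=|bc_i+\langle x,y_i\rangle|$ forces
\[
(a+b)c_i+2\langle x,y_i\rangle=0,\mbox{ for all } i .
\]
Multiplying by $\alpha_i$ and summing gives $a+b=0$. Then $x\perp y_i$ for
all $i$, so $x=0$ and $(a,x)=-(b,y)$.

For the last claim, the upper frame bound holds because
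$\sum c_i^2<\infty$. The lower bound holds because the coefficients
$\langle x,x_i\rangle$ control $\|x\|$, after which the coefficient
$ac_1+\langle x,y_1\rangle$ controls $|a|$.
\end{proof}

\end{document}
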